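\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\renewcommand{\P}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Denoising Determines the Exact Threshold for Detecting\\
a Single Connection Between Brain Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dependence between two brain regions is often tested by the largest
correlation between their components, or between residuals of regressions
within each region. We find the exact limit of all tests in the following
model. Each region has its own activity, with an arbitrary distribution,
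and is observed in white Gaussian noise of unit variance over $n$
independent scans. Under the alternative, the noise terms of one pair of
components, drawn uniformly from the $d$ pairs, have covariance $\sigma$.
This includes all Gaussian models with one nonzero cross-covariance and
within-region eigenvalues bounded below. Let $d\to\infty$ with
$\log d=o(n^{1/5})$. For arbitrary classes of within-region distributions,
the minimax threshold for consistent detection is
$n\sigma^2c_s^2c_t^2=2\log d$. Here $c_v$ is the best limiting cosine
between a noise vector and an estimate computed from region $v$ alone; it
always exists along a subsequence. A permutation test based on the largest
correlation between estimated noise vectors attains the threshold. We also
compute $c_v$ for Gaussian regions whose $q$ components each have a
predictor with $m=o(q)$ terms explaining a fraction $R^2$ of the variance,
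provided the eigenvalue bound is small enough. Such a region multiplies
the smallest detectable squared correlation by
$\min\{1,(1-R^2)e^\kappa\}$, where $\kappa=\lim 2m\log(q/m)/n$.
\end{abstract}

\section{Introduction}

An anatomic region of the brain contributes many signals to an imaging
study, and these signals are strongly dependent. When the goal is a
network of regions, the dependence inside a region is a nuisance
parameter. It can also be a source of power. If most of a signal is
predictable from the rest of its region, removing that part makes a weak
connection to another region easier to see.

Xie and Kang (2016) proposed two tests for a pair of regions $s$ and $t$
with $q_s$ and $q_t$ components. Test I takes the largest of the
$d=q_sq_t$ Pearson correlations between the regions. Test II first
regresses each component on the others in its region, by the Lasso or the
Dantzig selector, and then takes the largest correlation between
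residuals. Their upper and lower bounds have the order $(\log d/n)^{1/2}$
for $n$ scans, and they observe that neither test dominates the other.
The order alone cannot decide between the tests. If exact regressions
explain $90\%$ of the variance in both regions, the residual correlation
of a connected pair is ten times its marginal correlation, which is worth
a factor of one hundred in the number of scans. How much of this gain is
available when the regressions cannot be estimated consistently? Could a
test of an entirely different form gain more?

We answer both questions for a single connection, in a model where each
region consists of arbitrary activity plus white Gaussian noise and
$\log d=o(n^{1/5})$. Knowledge about region $v$ is expressed by a class of
distributions, on which we impose no structure. We prove that the class
affects the detection threshold through one number $c_v$, the accuracy
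with which the noise can be estimated from that region alone. A uniformly
located connection of covariance $\sigma$ can be detected consistently
above the threshold
\begin{equation}\label{eq:main}
n\sigma^2c_s^2c_t^2=2\log d,
\end{equation}
and cannot be detected consistently below it. The threshold is always
attained by a statistic of the form of Test II, with a suitable estimate
of the noise in place of the regression residual. Thus the testing problem
separates into two estimation problems, one for each region. For fixed
distributions or priors we determine the best power as well.

We then solve the estimation problem for Gaussian regions with sparse
predictors, under a sufficiently small lower bound on the eigenvalues.
Suppose that each component of region $v$ has a predictor with
$m_v=o(q_v)$ terms that explains a fraction $R_v^2$ of its variance. In
terms of the Pearson correlation $\rho$ of the connected pair,
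\eqref{eq:main} becomes
\begin{equation}\label{eq:sparse}
n\rho^2=2\log d\prod_{v=s,t}\min\{1,(1-R_v^2)e^{\kappa_v}\},
\qquad \kappa_v=\lim\frac{2m_v\log(q_v/m_v)}{n}.
\end{equation}
The gain from these predictors is fully available when $\kappa_v=0$. It
decays exponentially in $\kappa_v$ and disappears at
$\kappa_v=-\log(1-R_v^2)$.

Exact detection boundaries for sparse normal means are due to Ingster
(1997) and Donoho and Jin (2004). Hall and Jin (2010) showed that
transforming by a known or accurately estimated precision matrix lowers
the boundary. Cai, Liu and Xia (2013, 2014) developed rate optimal maximum
tests for covariances and for transformed means. Kotekal and Gao (2021)
obtained minimax rates for sparse means under specified strong
correlation, and Wang, Yang and Tsybakov (2024) did so over classes of
unknown covariance matrices. Gao, Ma, Ren and Zhou (2015) found rates for
sparse canonical correlation analysis with unknown marginal covariances.
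Robinson and Latimer (2025) optimized the power of Hotelling's test within
a family of shrinkage estimators. For a single conditional independence
hypothesis, residual correlations were studied by Shah and Peters (2020),
and their efficiency under Gaussian additive noise by Tang, Ma and Li
(2026). Both works rely on consistent regressions. We know of no earlier
exact threshold that holds over all tests for arbitrary classes of
nuisance distributions.

The main difficulty is the lower bound. The posterior distribution of the
noise may be very complicated, and a test could try to search through its
modes. We show that, at the relevant scale, this posterior is concentrated
along any collection of $\exp\{o(\sqrt n)\}$ directions chosen from the
data, whatever the prior. This permits a truncated second moment
calculation without any description of the posterior.

Section~\ref{sec:model} gives the model and Section~\ref{sec:test} the
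procedures. Section~\ref{sec:theory} contains the general theory.
Section~\ref{sec:est} evaluates the threshold for two classes, and
Section~\ref{sec:disc} discusses its scope. The theorems are proved in the
appendix and the lemmas in the supplementary material that follows it.

\section{Model and Hypotheses}\label{sec:model}

Suppose that there are $p$ regions. The data of region $v$ form an
$n\times q_v$ matrix
\begin{equation}\label{eq:model}
X_v=Z_v+G_v,
\end{equation}
with one row for each scan and one column for each component. The
\emph{activity} $Z_v$ is a random matrix that need not be Gaussian or have
any moments. The \emph{noise} $G_v$ has independent $\N(0,1)$ entries. We
write $X_{v,i}$ and $G_{v,i}$ for the $i$-th columns.

For two regions $s$ and $t$, assume that $Z_s$, $Z_t$ and $(G_s,G_t)$ are
independent. Under $\P_0$ the matrices $G_s$ and $G_t$ are independent, so
the regions are independent. Under $\P_{ij}$ the rows of $(G_s,G_t)$ are
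independent Gaussian vectors, and their cross-covariance matrix has the
single nonzero entry $\sigma\in(0,1)$ in position $(i,j)$. We test
\[
\mathrm H_{0,st}:\ \P_0\qquad\text{versus}\qquad
\mathrm H_{1,st}:\ \P_{ij}\ \text{for some }(i,j).
\]
The distribution of each region is the same under both hypotheses.
Negative $\sigma$ is handled by changing the sign of one region.

If the rows of $Z_v$ are independent $\N(0,\Sigma_{vv}-I)$, then under
$\P_{ij}$ the scans are Gaussian, with within-region covariances
$\Sigma_{ss}$ and $\Sigma_{tt}$ and one nonzero entry in $\Sigma_{st}$.
After rescaling, this covers any fixed positive lower bound on the
eigenvalues of $\Sigma_{vv}$. No upper bound is needed. In this case
$\E(G_v\mid X_v)=X_v\Sigma_{vv}^{-1}$, whose $i$-th column is proportional
to the error in the regression of component $i$ on the other components.
The residuals of Test II are therefore estimates of the direction of the
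noise.

\section{Testing Procedures}\label{sec:test}

For $x,y\in\RR^n$, put
\[
\ip xy=\frac1n\sum_{k=1}^nx_ky_k,\qquad \|x\|=\ip xx^{1/2},\qquad
\cos(x,y)=\frac{\ip xy}{\|x\|\,\|y\|},
\]
with the convention $0/0=0$. We write $|x|_2$ for the usual Euclidean norm
and $\|\cdot\|_\op$ for the spectral norm.

\subsection{Testing with Estimated Noise}\label{sec:pair}

A \emph{denoiser} for region $v$ is a measurable map from $X_v$ to vectors
$u_{v,1},\ldots,u_{v,q_v}\in\RR^n$. We regard $u_{v,i}$ as an estimate of
$G_{v,i}$ up to scale. Choose at most $K$ denoisers for each region and
proceed as follows.
\begin{enumerate}
\item Apply the denoisers to $X_s$. Shuffle the rows of $X_t$ uniformly at
random, apply its denoisers, and return the entries of the outputs to the
original order.
\item Scale each nonzero output to have $\|u\|=1$, truncate its entries to
$[-\log n,\log n]$, and subtract their mean. Call the result $\tilde u$.
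\item Compute
\[
T_{st}=\sqrt n\,\max\big|\ip{\tilde u_{s,i}}{\tilde u_{t,j}}\big|,
\]
where the maximum runs over $i$, $j$ and all pairs of denoisers.
\item Consider the $n!$ values of $T_{st}$ obtained by applying a common
permutation to the entries of all the $\tilde u_{t,j}$. Let
$\lambda_\alpha$ be the smallest number exceeded by at most a fraction
$\alpha$ of them. Reject $\mathrm H_{0,st}$ if $T_{st}>\lambda_\alpha$.
\end{enumerate}
Apart from standardization and calibration, $u_{v,i}=X_{v,i}$ gives Test I
and regression residuals give Test II. The two can be used together with
$K=2$. The asymptotic results below also hold with $\lambda_\alpha$
replaced by $\{2\log(4K^2d/\alpha)\}^{1/2}$.

\subsection{Family-Wise Error Rate Control}\label{sec:fwer}

To estimate the network, apply the test to each pair $s<t$ at level
$2\alpha/\{p(p-1)\}$, and join the pairs that are rejected.

\section{Theory}\label{sec:theory}

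All quantities may depend on $n$ unless they are declared fixed, and
limits are taken as $n\to\infty$. Throughout, $r\in(0,\infty)$ is fixed.
We use two conditions.

\medskip\noindent\textbf{(C1)} The number of pairs satisfies $d\to\infty$
and $\log d=o(n^{1/5})$.

\medskip\noindent\textbf{(C2)} The rows of $Z_t$ are exchangeable.

\medskip
The growth rate in (C1) is that of Xie and Kang (2016), but $q_s$ and
$q_t$ need not be comparable. Condition (C2) holds for independent and
identically distributed scans, also after their common distribution has
been drawn from a prior. It does not restrict the dependence among
components.

\subsection{Asymptotic Properties of the Test and the Best Possible Power}

Let $C_{v,i}$ be the largest value of $|\cos(G_{v,i},u_{v,i})|$ over the
denoisers chosen for region $v$.

\begin{theorem}\label{th:test}
(a) If $X_s$ and $X_t$ are independent and the rows of $X_t$ are
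exchangeable, then $\P(T_{st}>\lambda_\alpha)\le\alpha$. This does not
require model \eqref{eq:model}.

(b) Assume (C2), and let $\ell=\log(d/\alpha)$. Suppose that
$\ell\to\infty$, $\ell=o(n^{1/5})$, $\log K=o(\ell)$ and
$n\sigma^2/(2\ell)\to r$. For each fixed $\delta>0$,
\[
\P_{ij}(T_{st}>\lambda_\alpha)\ \ge\
\P_0\big(rC_{s,i}^2C_{t,j}^2>1+\delta\big)-o(1),
\]
uniformly over $(i,j)$, the denoisers and the distributions of $Z_s$ and
$Z_t$.
\end{theorem}

The next theorem is the matching bound for all tests. Denote the posterior
mean of the noise by
\[
\xi_{v,i}=\E(G_{v,i}\mid X_v).
\]

\begin{theorem}\label{th:converse}
Assume (C2). Let $\mathcal I$ and $\mathcal J$ be sets of components in
regions $s$ and $t$, and in this statement put
$d=|\mathcal I||\mathcal J|$. Suppose that (C1) holds and
$n\sigma^2/(2\log d)\to r$. For each fixed $\delta\in(0,1)$, every test
$\Phi$ satisfies
\[
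\frac1d\sum_{\mathcal I\times\mathcal J}\P_{ij}(\Phi=1)-\P_0(\Phi=1)
\ \le\ \frac1d\sum_{\mathcal I\times\mathcal J}
\P_0\big(r\|\xi_{s,i}\|^2\|\xi_{t,j}\|^2>1-\delta\big)+o(1),
\]
uniformly over the tests and the distributions of $Z_s$ and $Z_t$.
\end{theorem}

\begin{corollary}\label{co:envelope}
Assume (C1) and (C2) with $d=q_sq_t$, and let $n\sigma^2/(2\log d)\to r$.
Define
\[
\beta_n(x)=\frac1d\sum_{i,j}\P_0\big(r\|\xi_{s,i}\|^2\|\xi_{t,j}\|^2>x\big),
\]
and fix $\delta\in(0,1)$. With the denoisers $\xi_{v,i}$ and level
$1/\log d$, the test of Section~\ref{sec:pair} has average power at least
$\beta_n(1+\delta)-o(1)$. Every test whose size tends to zero has average
power at most $\beta_n(1-\delta)+o(1)$.
\end{corollary}

Away from ties, the best power is therefore the probability that the
connected pair satisfies
$n\sigma^2\|\xi_{s,i}\|^2\|\xi_{t,j}\|^2>2\log d$. The two norms may be
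random and may vary between components.

\subsection{Minimax Threshold for Arbitrary Classes}

Now let the rows of $Z_v$ be independent with an unknown common
distribution in a nonempty class $\mathcal F_v$. Define
\[
\psi_{v,n}(c)=\inf_{u}\ \sup_{\mathcal F_v}\
\frac1{q_v}\sum_{i=1}^{q_v}\P\{\cos(G_{v,i},u_{v,i})<c\},
\]
where the infimum is over all denoisers. We say that $\mathcal F_v$ has
\emph{accuracy} $c_v$ if $\psi_{v,n}(c)\to0$ for every $c<c_v$ and
$\liminf\psi_{v,n}(c)>0$ for every $c>c_v$.

Every sequence of classes has an accuracy in $[0,1]$ along a subsequence.
Indeed, $\psi_{v,n}$ is nondecreasing, vanishes at $0$ and equals one
beyond $1$, so it suffices to make it converge at each rational $c$.

We measure the difficulty of testing by the minimax sum of errors,
\[
\mathcal R_n=\inf_\Phi\Big\{\sup_{\mathcal F_s\times\mathcal F_t}\P_0(\Phi=1)
+\sup_{\mathcal F_s\times\mathcal F_t}\frac1d\sum_{i,j}\P_{ij}(\Phi=0)\Big\}.
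\]

\begin{theorem}\label{th:minimax}
Let $\mathcal F_s$ and $\mathcal F_t$ be any classes with accuracies $c_s$
and $c_t$. Assume (C1), and let $n\sigma^2/(2\log d)\to r$.

(a) If $rc_s^2c_t^2>1$, then $\mathcal R_n\to0$. This is achieved by the
test of Section~\ref{sec:pair} with one denoiser for each region.

(b) If $rc_s^2c_t^2<1$, then $\liminf\mathcal R_n>0$.
\end{theorem}

\subsection{Asymptotic Properties of the Multiple Testing Procedure}

\begin{theorem}\label{th:network}
(a) If each region has exchangeable scans, the procedure of
Section~\ref{sec:fwer} joins some pair of independent regions with
probability at most $\alpha$.

(b) Suppose that each of the $p\ge2$ regions has $q$ components and a
distribution in one class with accuracy $c$. The regions are mutually
independent, except that there may be one connection as in
Section~\ref{sec:model}, placed uniformly among the $D=q^2p(p-1)/2$ pairs.
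Let $D$ satisfy (C1) in place of $d$, and let $n\sigma^2/(2\log D)\to r$.
If $rc^4>1$, the procedure with suitable denoisers and $\alpha=1/\log D$
recovers the network of regions with probability tending to one, uniformly
over the class. If $rc^4<1$, no procedure does so both with and without
the connection.
\end{theorem}

\section{Estimation of the Noise}\label{sec:est}

We now compute the accuracy of two classes, omitting the region index
where possible.

\medskip\noindent\textbf{Sparse predictors.}
For $U<V$, let $\mathcal S(m,U,V)$ be the class in which a row of $X$ is
$\N(0,\Sigma)$ and
\begin{itemize}
\item all eigenvalues of $\Sigma$ are at least one, and all its diagonal
entries equal $V$;
\item each component has a linear predictor, based on at most $m$ other
components, with mean squared error at most $U$.
\end{itemize}
The guaranteed fraction of explained variance is $R^2=1-U/V$.

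\begin{theorem}\label{th:sparse}
There is an absolute constant $U_0$ with the following property. Fix
$U_0\le U<V$. Suppose that $\log q=o(n^{1/5})$, $1\le m=o(q)$ and
$2m\log(q/m)/n\to\kappa\in[0,\infty]$.

(a) The class $\mathcal S(m,U,V)$ has accuracy
\[
c=\{\min(V,Ue^\kappa)\}^{-1/2}.
\]

(b) Let both regions have classes of this kind, possibly with different
parameters. Fix $\alpha\in(0,1)$, and let $n\sigma^2/(2\log d)\to r$. If
$rc_s^2c_t^2>1$, the test of Section~\ref{sec:pair} with suitable
denoisers has power tending to one, uniformly over the classes and the
location $(i,j)$. If $rc_s^2c_t^2<1$, the minimum power of every level
$\alpha$ test is at most $\alpha+o(1)$.
\end{theorem}

Substituting $\rho=\sigma/(V_sV_t)^{1/2}$ gives \eqref{eq:sparse}. The
condition $U\ge U_0$ says that the lower bound imposed on the eigenvalues
of the correlation matrix is at most $(1-R^2)/U_0$.

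The raw columns used by Test I have squared cosine $1/V+o_P(1)$ with the
noise. They form an optimal denoiser exactly when
$\kappa\ge-\log(1-R^2)$. A regression method that reproduces the fitted
values of the sparse predictors up to $o_P(1)$ in the norm $\|\cdot\|$
achieves at least $1/U-o_P(1)$, which is optimal when $\kappa=0$. For
$\kappa>0$ no method reaches this value throughout the class.

The cutoff $\kappa=-\log(1-R^2)$ has the form of the all-or-nothing
threshold that Reeves, Xu and Zadik (2019) found for one sparse regression
with binary coefficients. Here the transition is gradual, because a
predictor can have an easy part and a part that cannot be learned.

\medskip\noindent\textbf{Low rank activity.}
For the second class the optimal denoiser is explicit.

\begin{proposition}\label{pr:rank}
Let $k=o\{\min(n,q)\}$. The class of all activity distributions supported
on an unknown subspace of dimension at most $k$ has accuracy one. It is
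attained by the columns of $X-\hat Z$, where $\hat Z$ is the singular
value decomposition of $X$ truncated at rank $k$.
\end{proposition}

For this class and our alternative, an optimal test discards the leading
principal components and correlates what remains.

\section{Discussion}\label{sec:disc}

In model \eqref{eq:model}, the design of Test II loses nothing at the
level of the detection threshold. It suffices to process each region on
its own and take the largest correlation between the outputs. This remains
true for non-Gaussian activity and for activity whose distribution cannot
be learned.

The results have several restrictions. They concern one connection, and we
do not determine the boundary for a growing number of connections. For
non-Gaussian regions, the connection is assumed to act through the
Gaussian noise. At least one of the two regions must have exchangeable
scans. The optimal denoiser in Theorem~\ref{th:sparse} comes from a
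minimax argument, and we give no efficient algorithm for it when
$0<\kappa<-\log(1-R^2)$. Finally, $\mathcal S(m,U,V)$ requires good sparse
predictors rather than a sparse precision matrix. The power guarantee
applies to the subclass with sparse precision matrices, but we do not
claim the lower bound for that subclass.

\appendix
\section*{Proof of Main Theorems}

The letter $C$ denotes constants that do not depend on $n$ or on the
distribution of the activity. All $o(1)$ and $o_P(1)$ terms are uniform in
that distribution, the components and the denoisers.

Theorems~\ref{th:test} and \ref{th:converse} rest on two lemmas. The first
concerns one column of one region.

\begin{lemma}\label{lm:post}
For any distribution of $Z$, any $n\ge2$ and any measurable
$w_1(X),\ldots,w_L(X)$ with $\|w_l\|\le1$,
\[
\E\max_{l\le L}\ip{G_i-\xi_i}{w_l}^2\le Cn^{-1/4}\{\log(2L)\}^{1/2}.
\]
\end{lemma}

Taking $w_1=\xi_i/\|\xi_i\|$ and using $\|G_i\|=1+o_P(1)$ gives
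\begin{equation}\label{eq:cos}
\cos(G_i,\xi_i)=\|\xi_i\|+o_P(1).
\end{equation}

Call $x\in\RR^n$ \emph{regular} if $\max_k|x_k|\le2\log n$ and
$|\sum_kx_k|\le\sqrt n\log n$. Call it \emph{typical} if in addition
$|\,\|x\|^2-1|\le n^{-1/2}\log n$. A standard Gaussian vector is typical
with probability $1-o(1)$. Let $\pi$ be a uniform permutation of
$\{1,\ldots,n\}$, and let $\E_\pi$ denote expectation over $\pi$ alone.
For $n\times n$ arrays, put
\[
W(A)=n^{-1/2}\sum_kA_{k,\pi(k)},\qquad
\ip A{A'}=n^{-2}\sum_{k,l}A_{kl}A'_{kl},\qquad \|A\|^2=\ip AA.
\]
With $(x\otimes y)_{kl}=x_ky_l$ we have
$\ip{x\otimes y}{x'\otimes y'}=\ip x{x'}\ip y{y'}$.

\begin{lemma}\label{lm:perm}
Uniformly over linear combinations $A$ of at most four arrays
$x\otimes y$, with regular factors and coefficients at most $n^{1/10}$ in
absolute value,
\[
\log\E_\pi e^{W(A)}\le\|A\|^2/2+o(1).
\]
\end{lemma}

\noindent\textbf{A representation of the experiment.}
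Under $\Q_0$, let $(X_s,G_s,X_t,G_t)$ have its distribution under $\P_0$,
and let $\pi$ be independent of it. A superscript $\pi$ means that row $k$
is replaced by row $\pi(k)$. For $a,b\in\RR^n$, let $L^\pi(a,b)$ be the
likelihood ratio at $(a,b^\pi)$ of $n$ standard normal pairs with
correlation $\sigma$ against correlation zero. Define
\[
\mathrm d\Q_{ij}=L^\pi(G_{s,i},G_{t,j})\,\mathrm d\Q_0.
\]
By (C2), $(Z_t^\pi,G_t^\pi)$ is under $\Q_0$ a copy of $(Z_t,G_t)$
independent of $(Z_s,G_s,\pi)$. Hence $(X_s,X_t^\pi)$ is independent of
$\pi$ under both $\Q_0$ and $\Q_{ij}$, with distribution $\P_0$ and
$\P_{ij}$ respectively. We regard $(X_s,X_t^\pi)$ as the observed data and
$X_t$ as the shuffled matrix of Step 1. Since $L^\pi$ has mean one in each
Gaussian argument, $(X_v,G_v)$ has the same distribution under $\Q_0$ and
$\Q_{ij}$, for $v=s$ and for $v=t$.

Put $\mu=\sqrt n\,\sigma/(1-\sigma^2)$. In both theorems $\mu\to\infty$
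and $\mu=o(n^{1/10})$. For typical $a$ and $b$,
\begin{align*}
\log L^\pi(a,b)&=\mu W(a\otimes b)-\frac n2\log(1-\sigma^2)
-\frac{n\sigma^2(\|a\|^2+\|b\|^2)}{2(1-\sigma^2)}\\
&=\mu W(a\otimes b)-\frac{\mu^2}2\|a\otimes b\|^2+o(1).
\end{align*}
Let $a,b,a',b'$ be typical. Let $A$ be a combination of at most two
products of regular vectors, with coefficients $O(\mu)$.
Lemma~\ref{lm:perm} gives
\begin{align}
\log\E_\pi\{L^\pi(a,b)e^{W(A)}\}
&\le\mu\ip{a\otimes b}A+\|A\|^2/2+o(1),\label{eq:one}\\
\log\E_\pi\{L^\pi(a,b)L^\pi(a',b')e^{W(A)}\}
&\le\mu^2\ip a{a'}\ip b{b'}+\mu\ip{a\otimes b+a'\otimes b'}A\nonumber\\
&\qquad+\|A\|^2/2+o(1).\label{eq:two}
\end{align}
Apply \eqref{eq:one} with $A=0$ to an event and to its complement. This
shows that
\begin{equation}\label{eq:transfer}
\Q_{ij}(\mathcal E)=\Q_0(\mathcal E)+o(1)
\quad\text{uniformly over events $\mathcal E$ that do not involve $\pi$.}
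\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:test}]
(a) By exchangeability, $X_s$, the shuffled matrix and the permutation are
independent. Given the first two, $T_{st}$ is uniform over the $n!$ values
of Step 4, and $\lambda_\alpha$ is fixed.

(b) Each $\tilde u$ is regular and has norm at most one. Put
$\lambda=\{2\log(4K^2d/\alpha)\}^{1/2}$. By Lemma~\ref{lm:perm} and
Markov's inequality, the permutation probability that $T_{st}>\lambda$ is
at most $2K^2d\,e^{-\lambda^2/2+o(1)}$, which is below $\alpha$ for large
$n$. Hence $\lambda_\alpha^2\le\lambda^2=\{2+o(1)\}\ell$.

For components $i$ and $j$, select the denoisers that attain $C_{s,i}$ and
$C_{t,j}$. This choice does not involve $\pi$. Truncating a vector of norm
one changes its inner product with a vector $a$ by at most
$\max_k|a_k|/\log n$. Centering changes it by at most $|\sum_ka_k|/n$.
Both bounds are $o_P(1)$ for a standard Gaussian $a$. Thus
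$A=\tilde u_{s,i}\otimes\tilde u_{t,j}$, formed before the shuffle is
undone, satisfies
\[
|\ip{G_{s,i}\otimes G_{t,j}}A|=C_{s,i}C_{t,j}+o_P(1).
\]
Applying \eqref{eq:one} to $A$ and $-A$ shows that under $\Q_{ij}$,
\[
W(A)=\mu\ip{G_{s,i}\otimes G_{t,j}}A+O_P(1).
\]
Now $T_{st}\ge|W(A)|$ and $\mu^2=\{2r+o(1)\}\ell$. So the test rejects on
the event $rC_{s,i}^2C_{t,j}^2>1+\delta$, outside a set of
$\Q_{ij}$-probability $o(1)$. Equation \eqref{eq:transfer} completes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
Write $\xi_i=\xi_{s,i}$ and $\zeta_j=\xi_{t,j}$. Let $\nu_i$ be the
conditional distribution of $G_{s,i}$ given $X_s$, and $\nu'_j$ that of
$G_{t,j}$ given $X_t$. Indices run over $\mathcal I$ and $\mathcal J$, and
$\E$ refers to $\Q_0$.

\smallskip\noindent\emph{Step 1: trimming the posteriors.}
Let $\eta=n^{-1/20}$ and $M=2r+1$. For a vector $x$, put
$\mathcal D(x)=\{a:|\ip{a-\xi_i}x|>\eta\|x\|\}$. Remove
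$\mathcal D(\xi_i)$ from $\RR^n$. Then run through a fixed countable dense
set of vectors $x$, and remove $\mathcal D(x)$ whenever its intersection
with the remaining set has $\nu_i$-mass above $d^{-M}$. At most $d^M+1$
sets are removed, and their directions are measurable functions of $X_s$.
Let $\mathcal A_i$ consist of the typical vectors that remain. If $\xi_i$
is not regular, take $\mathcal A_i$ to be empty.

By Lemma~\ref{lm:post}, the removed sets contain $G_{s,i}$ with
probability at most $C\eta^{-2}n^{-1/4}(\log d)^{1/2}=o(1)$. By the
inequalities of Jensen and Markov, $\xi_i$ is regular with probability
$1-o(1)$. Hence $\Q_0(G_{s,i}\in\mathcal A_i)=1-o(1)$. The construction
and Fatou's lemma give
\begin{equation}\label{eq:slab}
\nu_i\{\mathcal A_i\cap\mathcal D(x)\}\le d^{-M}
\quad\text{for every }x\in\RR^n.
\end{equation}
Moreover, $a\in\mathcal A_i$ implies
$|\ip{a-\xi_i}{\xi_i}|\le\eta\|\xi_i\|$, so that
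\begin{equation}\label{eq:self}
\|\xi_i\|\le\|a\|+\eta=1+o(1),\qquad \ip a{\xi_i}=\|\xi_i\|^2+o(1).
\end{equation}
Construct sets $\mathcal B_j$ from $\nu'_j$ and $\zeta_j$ in the same way.

\smallskip\noindent\emph{Step 2: truncating the likelihood ratio.}
Put
\[
\Xi_{ij}=\xi_i\otimes\zeta_j,\qquad
H=\{(i,j):r\|\Xi_{ij}\|^2\le1-\delta\},\qquad h=|H|/d,\qquad
\delta'=\delta/(4r),
\]
and define
\begin{align*}
f_{ij}(a,b)&=L^\pi(a,b)\,
\mathbf 1\{W(\Xi_{ij})\le\mu(\|\Xi_{ij}\|^2+\delta')\},\\
F&=\frac1d\sum_{(i,j)\in H}\int_{\mathcal A_i}\int_{\mathcal B_j}
f_{ij}(a,b)\,\nu'_j(\mathrm db)\,\nu_i(\mathrm da).
\end{align*}
The likelihood ratio of $(X_s,X_t,\pi)$ under $d^{-1}\sum\Q_{ij}$ against
$\Q_0$ is $\bar L=d^{-1}\sum\iint L^\pi\,\mathrm d\nu'_j\,\mathrm d\nu_i$,
and $\bar L\ge F$. The left side in the theorem is therefore at most
\[
\E(1-\bar L)_+\le\E(1-F)_+\le\E(1-h)+\E|F-h|.
\]
Since $\E(1-h)$ is the main term on the right side, it remains to prove
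$\E(F-h)^2\to0$.

\smallskip\noindent\emph{Step 3: the first moment.}
By \eqref{eq:one} with $A=0$, we have $\E_\pi F\le h+o(1)$. For
$a\in\mathcal A_i$ and $b\in\mathcal B_j$, use \eqref{eq:one} with
$A=\delta'\mu\,\Xi_{ij}$. Together with \eqref{eq:self} and Markov's
inequality, it gives
\[
\E_\pi\{L^\pi(a,b)-f_{ij}(a,b)\}
\le\exp[-\mu^2\{\delta'^2/2-o(1)\}]=o(1).
\]
By \eqref{eq:transfer} and Step 1, it follows that
\[
\E F=\frac1d\sum_{i,j}
\Q_{ij}\{(i,j)\in H,\ G_{s,i}\in\mathcal A_i,\ G_{t,j}\in\mathcal B_j\}+o(1)
=\E h+o(1).
\]
Thus $h-\E_\pi F$ is bounded below by $-o(1)$ and has mean $o(1)$. Hence
\begin{equation}\label{eq:first}
\E|h-\E_\pi F|=o(1).
\end{equation}

\smallskip\noindent\emph{Step 4: counting large overlaps.}
Let $\theta=(\log d)^{-3/2}$ and
\[
N_s=\sup_{\|x\|\le2}\#\{i\in\mathcal I:|\ip{G_{s,i}}x|>\theta\},
\]
and define $N_t$ similarly. Put $k=\lceil64/\theta^2\rceil$, so that
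$k\log d=o(n)$. If $N_s\ge k$, some $k$ of these columns form a matrix of
spectral norm above $4\sqrt n$. A standard Gaussian $n\times k$ matrix has
norm above $\sqrt n+\sqrt k+x$ with probability at most $e^{-x^2/2}$
(Davidson and Szarek, 2001). Therefore
\begin{equation}\label{eq:count}
\E N_s\le k+d^{k+1}e^{-2n}=O(\log^3d),
\end{equation}
and the same bound holds for $N_t$.

\smallskip\noindent\emph{Step 5: the second moment.}
We have
\[
\E_\pi F^2=\frac1{d^2}\sum_{(i,j)\in H}\ \sum_{(i',j')\in H}
\int\E_\pi\{f_{ij}(a,b)f_{i'j'}(a',b')\}.
\]
The integral is over
$(a,a',b,b')\in\mathcal A_i\times\mathcal A_{i'}\times\mathcal B_j\times\mathcal B_{j'}$
with respect to $\nu_i\otimes\nu_{i'}\otimes\nu'_j\otimes\nu'_{j'}$. We
cover its domain by three parts.

In the first part, $|\ip a{a'}|\le\theta$ or $|\ip b{b'}|\le\theta$. Since
$\mu^2\theta\to0$, \eqref{eq:two} bounds the integrand by $1+o(1)$. The
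total contribution is at most $h^2+o(1)$.

In the second part, one of
\[
\ip{a-\xi_i}{\xi_{i'}},\qquad\ip{a'-\xi_{i'}}{\xi_i},\qquad
\ip{a-\xi_i}{a'-\xi_{i'}},
\]
or one of the three corresponding quantities for $b$ and $b'$, exceeds
$3\eta$ in absolute value. By \eqref{eq:slab}, \eqref{eq:self} and
Fubini's theorem, this part has mass at most $6d^{-M}$. By \eqref{eq:two},
the integrand is at most $d^{2r+o(1)}$. The contribution is $o(1)$.

The third part is the remainder. Write $\Xi=\Xi_{ij}$, $\Xi'=\Xi_{i'j'}$,
$S=\|\Xi\|^2+\|\Xi'\|^2$ and $g=\ip\Xi{\Xi'}\le S/2$. Outside the second
part, \eqref{eq:self} gives
\[
\ip a{a'}\ip b{b'}=g+o(1),\qquad
\ip{a\otimes b+a'\otimes b'}{\Xi+\Xi'}=S+2g+o(1).
\]
The product of the two indicators in $f_{ij}f_{i'j'}$ is at most
$\exp\{\mu^2(S/2+\delta')+W(A)\}$, where $A=-\mu(\Xi+\Xi')/2$. By
\eqref{eq:two}, the logarithm of the integrand is at most
\[
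\mu^2\Big\{\frac S2+\delta'+g-\frac{S+2g}2+\frac{S+2g}8+o(1)\Big\}
\le\mu^2\Big\{\frac S4+\delta'+o(1)\Big\}.
\]
Since $S\le2(1-\delta)/r$, the integrand is at most $d^{1-\delta/2+o(1)}$.
In this part both overlaps exceed $\theta$ in absolute value. For each
$a\in\mathcal A_i$,
\[
\sum_{i'}\nu_{i'}\{a':|\ip a{a'}|>\theta\}\le\E(N_s\mid X_s),
\]
and similarly for $b$. The contribution is thus at most
$d^{-\delta/2+o(1)}\E(N_s\mid X_s)\E(N_t\mid X_t)$. Its mean tends to zero
by independence and \eqref{eq:count}.

We conclude that $\E F^2\le\E h^2+o(1)$. With \eqref{eq:first}, this gives
\[
\E(F-h)^2=\E F^2-\E h^2+2\E\{h(h-\E_\pi F)\}\le o(1).\qedhere
\]
\end{proof}

Corollary~\ref{co:envelope} follows from Theorems~\ref{th:test} and
\ref{th:converse} and \eqref{eq:cos}. To pass from priors to classes, we
need the following lemma.

\begin{lemma}\label{lm:sion}
Fix a class $\mathcal F$, a set $\mathcal I$ of components and
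$c\in(0,2]$. For denoisers with $\|u_i\|\le1$, define the loss
\[
\mathcal L(u)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}
\Big(c-\frac{\ip{G_i}{u_i}}{\|G_i\|}\Big)_+ .
\]
Then
$\inf_u\sup_{\mathcal F}\E\mathcal L(u)=\sup_\Pi\inf_u\E_\Pi\mathcal L(u)$,
where $\Pi$ ranges over finitely supported priors on $\mathcal F$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:minimax}]
(a) Choose $0<c'_v<c_v$ with $r(c'_sc'_t)^2>1$. Take denoisers that come
within $1/n$ of the infimum defining $\psi_{v,n}(c'_v)$. Apply
Theorem~\ref{th:test} with $\alpha=1/\log d$, and average over $(i,j)$.

(b) Choose $\bar c_v\in(c_v,2)$ and $\delta\in(0,1)$ with
$r\bar c_s^2\bar c_t^2\le1-\delta$. Fix a region $v$ and numbers
$c_v<c'<c<\bar c_v$. Use Lemma~\ref{lm:sion} with all components of this
region. The $i$-th term of the loss is at least $c-c'$ when
$\cos(G_i,u_i)<c'$. The minimax risk is therefore at least
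$(c-c')\psi_{v,n}(c')$, which is bounded away from zero. So there are
priors under which every denoiser has risk bounded away from zero.

Apply this to $u_i=\xi_i/\|\xi_i\|$, with $\xi_i$ computed under the
prior. The $i$-th term is at most $3$, and it vanishes when
$\cos(G_i,\xi_i)\ge c$. By \eqref{eq:cos},
\begin{equation}\label{eq:prior}
\gamma_v:=\liminf\frac1{q_v}\sum_i\P(\|\xi_{v,i}\|\le\bar c_v)>0.
\end{equation}
Draw the two activity distributions independently from these priors. The
rows are then exchangeable. Bounding the suprema in $\mathcal R_n$ below
by prior averages and applying Theorem~\ref{th:converse}, we obtain
$\liminf\mathcal R_n\ge\gamma_s\gamma_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:network}]
Part (a) follows from Theorem~\ref{th:test}(a) and the union bound. If
$rc^4>1$, Theorem~\ref{th:test}(b) applies to the connected regions with
$\ell=\log(D/\alpha)\sim\log D$. As in Theorem~\ref{th:minimax}(a), they
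are joined with probability tending to one, while part (a) excludes false
edges.

If $rc^4<1$, give all regions independent copies of a prior satisfying
\eqref{eq:prior}, with $r\bar c^4<1$. Merge the first $\lfloor p/2\rfloor$
regions into one region and the rest into another. By independence, this
does not change the posterior means. At least $D/2$ pairs of components
cross between the merged regions. A consistent network estimate would give
a test with vanishing size and average power tending to one over these
pairs, by rejecting when any edge is found. This contradicts
Theorem~\ref{th:converse} and \eqref{eq:prior}.
\end{proof}

Theorem~\ref{th:sparse} requires two more lemmas. Both are stated under
its assumptions.

\begin{lemma}\label{lm:volume}
If $\kappa<\infty$ and $w>Ue^\kappa$ is fixed, then
$\P(\|\xi_i\|^2<1/w)\to0$, uniformly over $i$ and over priors on
$\mathcal S(m,U,V)$.
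\end{lemma}

\begin{lemma}\label{lm:hard}
Fix $0<w<\min(V,Ue^\kappa)$. There are priors on $\mathcal S(m,U,V)$ and
sets $\mathcal I$ with $\liminf|\mathcal I|/q>0$ such that
\[
\ip{G_i}{u(X)}\le w^{-1/2}+o_P(1),
\]
uniformly over $i\in\mathcal I$ and measurable $u$ with $\|u\|\le1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:sparse}]
The raw column satisfies $\cos(G_i,X_i)=V^{-1/2}+o_P(1)$. Next let
$\kappa<\infty$ and $0<c'<(Ue^\kappa)^{-1/2}$. Consider the loss of
Lemma~\ref{lm:sion} with constant $c'$ and $\mathcal I=\{i\}$. By
Lemma~\ref{lm:volume} and \eqref{eq:cos}, its Bayes risk tends to zero
uniformly over priors and $i$. Hence so does its minimax risk. There are
therefore denoisers with $\cos(G_i,u_i)\ge c'-o_P(1)$, uniformly over the
class and over $i$. Conversely, Lemma~\ref{lm:hard} gives
$\psi_n(c')\ge|\mathcal I|/q-o(1)$ for $c'>w^{-1/2}$. Letting $w$ approach
$\min(V,Ue^\kappa)$ proves (a).

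These denoisers work for every component, so Theorem~\ref{th:test} gives
the first claim of (b). For the second claim, take the priors of
Lemma~\ref{lm:hard} with $r/(w_sw_t)<1$. By \eqref{eq:cos}, they satisfy
$\|\xi_{v,i}\|\le w_v^{-1/2}+o_P(1)$ on the corresponding sets
$\mathcal I$ and $\mathcal J$. Since
$\log(|\mathcal I||\mathcal J|)\sim\log d$, Theorem~\ref{th:converse}
bounds the average power over $\mathcal I\times\mathcal J$ by
$\alpha+o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:rank}]
Since $Z$ has rank at most $k$, we have $\|X-\hat Z\|_\op\le\|G\|_\op$.
Thus $\hat Z-Z$ has spectral norm at most $2\|G\|_\op$ and rank at most
$2k$. For the columns $u_i$ of $X-\hat Z$,
\[
\frac1q\sum_i\E\|u_i-G_i\|^2\le\frac{8k\,\E\|G\|_\op^2}{nq}
\le\frac{Ck(n+q)}{nq}\to0.\qedhere
\]
\end{proof}

\section*{Supplementary Material: Proof of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lm:post}]
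We reveal a small part of the noise. This device is used in stochastic
localization (Eldan, 2020; El Alaoui and Montanari, 2022) and in proofs of
overlap concentration (Barbier, 2021), where one perturbs or averages over
the noise level. Here the perturbation is so small that a change of
measure removes it.

Write $z=Z_i$ and $g=G_i$, and let $Y$ denote the other columns of $X$.
Then $g$ is independent of $(z,Y)$. For $0<\tau\le1/(2\sqrt n)$, split
$g=g_1+g_2$ into independent Gaussian vectors with covariances $(1-\tau)I$
and $\tau I$. Let $\mathcal H$ be the $\sigma$-field generated by
$(z+g_1,g_2,Y)$, so that $X$ is $\mathcal H$-measurable. Put
\[
\phi(z+g_1,Y)=\E(g_1\mid z+g_1,Y),\qquad
\xi^+=\E(g\mid\mathcal H)=g_2+\phi(z+g_1,Y).
\]
Let $\Lambda$ be the density of $\N(0,I)$ relative to $\N\{0,(1-\tau)I\}$.
Then
\[
\E\{\Lambda(g_1)-1\}^2=\{1+\tau^2/(1-2\tau)\}^{n/2}-1\le Cn\tau^2.
\]
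By orthogonality and the optimality of $\xi_i$,
\begin{align*}
\E\|\xi^+-\xi_i\|^2&=\E\|g-\xi_i\|^2-\E\|g-\xi^+\|^2\\
&\le\E\|g-\phi(z+g,Y)\|^2-\E\|g_1-\phi(z+g_1,Y)\|^2\\
&=\E\big[\{\Lambda(g_1)-1\}\,\|g_1-\phi(z+g_1,Y)\|^2\big]\le C\sqrt n\,\tau.
\end{align*}
The last step uses the Cauchy--Schwarz inequality and
$\E\|g_1-\phi\|^4\le16\,\E\|g_1\|^4\le C$.

The vector $\tilde g=g-g_2/\tau$ is $\N\{0,(\tau^{-1}-1)I\}$ and is
independent of $(g,z,Y)$, hence of the $w_l$. Since $g_2$ is
$\mathcal H$-measurable,
$g-\xi^+=\tilde g-\E(\tilde g\mid\mathcal H)$. Jensen's inequality gives
\[
\E\max_l\ip{g-\xi^+}{w_l}^2\le4\,\E\max_l\ip{\tilde g}{w_l}^2
\le\frac{C\log(2L)}{n\tau}.
\]
If $\log(2L)\le\sqrt n$, combine the two bounds with
$\tau=n^{-3/4}\{\log(2L)\}^{1/2}/2$. Otherwise the claim follows from
$\E\|g-\xi_i\|^2\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:perm}]
Regularity gives $\E_\pi W(A)=o(1)$. Let $f(k,l)$ be the array $n^{-1/2}A$
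after centering its rows and columns. Then
\[
W':=\sum_kf\{k,\pi(k)\}=W(A)-\E_\pi W(A),\qquad
\frac1n\sum_{k,l}f(k,l)^2\le\|A\|^2,
\]
and $|f|\le b:=64n^{-2/5}\log^2n$.

Generate $\pi$ by matching two independent uniform orderings
$k_1,\ldots,k_n$ and $l_1,\ldots,l_n$. Reveal the first ordering, and then
$l_1,l_2,\ldots$ in turn. For $a<n$, the $a$-th increment of the Doob
martingale of $W'$ is the conditionally centered value of
\[
f(k_a,l_a)-\bar f_a(l_a),\qquad\text{where }
\bar f_a(l)=\frac1{n-a}\sum_{a'>a}f(k_{a'},l).
\]
The last increment is zero. Each increment is bounded by $4b$, and its
conditional variance $v_a$ satisfies
\[
v_a\le\frac1{n-a+1}\sum_{a'\ge a}f(k_a,l_{a'})^2+3b\max_l|\bar f_a(l)|.
\]
Apply Hoeffding's (1963) inequality for sampling without replacement to
each column of $f$ and each row of $f^2$. Outside an event $\mathcal E$ of
probability at most $4n^2\exp(-n^{1/4})$, we obtain for all $a<n$
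\[
v_a\le\frac1n\sum_lf(k_a,l)^2+Cb^2n^{1/8}(n-a)^{-1/2}.
\]
On $\mathcal E^c$ this gives
$\sum_av_a\le\|A\|^2+Cb^2n^{5/8}=\|A\|^2+o(1)$.

By Taylor expansion, the conditional expectation of the exponential of the
$a$-th increment is at most $\exp(v_a/2+Cb^3)$. Since $nb^3\to0$, we have
$\E\exp(W'-\sum_av_a/2)\le e^{o(1)}$, and therefore
$\E(e^{W'};\mathcal E^c)\le e^{\|A\|^2/2+o(1)}$. Bounded increments also
give $\E e^{2W'}\le e^{Cnb^2}$. As $nb^2=o(n^{1/4})$, the Cauchy--Schwarz
inequality shows that $\E(e^{W'};\mathcal E)\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:sion}]
Every distribution of $X$ is equivalent to the standard Gaussian measure
on $\RR^{n\times q}$. In the $L^2$ space of that measure, the denoisers
with $\|u_i\|\le1$ form a closed bounded convex set, which is weakly
compact. For each prior the risk is convex in $u$, and it is norm
continuous by bounded convergence. It is therefore weakly lower
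semicontinuous. For each $u$ the risk is affine in the prior and
continuous in total variation. Under these conditions the minimax theorem
of Sion (1958) permits the exchange of infimum and supremum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:volume}]
A density carried by a set of small volume has large Fisher information.
This principle appears in Stam (1959) and, through Dirichlet eigenvalues,
in Bickel (1981). We need a version that holds in probability. We use the
Faber--Krahn inequality (Henrot, 2006, Chapter 3) in the following form.
Suppose that a Lipschitz function $f$ on $\RR^n$ vanishes outside a
bounded open set whose volume is at most that of a Euclidean ball of
radius $R$. Then
\begin{equation}\label{eq:FK}
\int|\nabla f|_2^2\ge\frac{(n/2-1)^2}{R^2}\int f^2.
\end{equation}
Here we have used that the first positive zero of the Bessel function
$J_\nu$ exceeds $\nu$.

Choose $U'>U$ and $w'$ with $U'e^\kappa<w'<w$. Given the other columns
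$Y$, let $\mathcal K$ be the set of $x\in\RR^n$ such that $\|x\|^2\le2V$
and $\|x-Y\beta\|^2\le U'$ for some $\beta$ with at most $m$ nonzero
entries. By the law of large numbers, $\P(X_i\in\mathcal K)\to1$ uniformly
over the class.

Since $\kappa<\infty$ and $m=o(q)$, we have $m=o(n)$. The open Euclidean
neighborhood of $\mathcal K$ of radius one is covered by
$\binom qm\le e^{\kappa n/2+o(n)}$ sets. Each is the product of an
$m$-dimensional ball of radius $\sqrt{2nV}+1$ and an $(n-m)$-dimensional
ball of radius $\sqrt{nU'}+1$. By Stirling's formula, the total volume is
at most $(2\pi eU'e^\kappa)^{n/2}e^{o(n)}$. For large $n$ this is less
than the volume of a ball of radius $\sqrt{nw'}$.

Let $\varphi$ be the conditional density of $X_i$ given $Y$, which is
smooth and positive. Differentiating the Gaussian convolution gives
$\xi_i=-\nabla\log\varphi$ and $\nabla\xi_i=I-\Gamma$, where $\Gamma$ is
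the conditional covariance matrix of $G_i$ given $X$. Lemma~\ref{lm:post},
applied to a leading eigenvector of $\Gamma$, gives
$\E\|\Gamma\|_\op\le Cn^{3/4}$. Also
$\E\|\Gamma\|_\op^3\le\E|G_i|_2^6\le Cn^3$. By the Cauchy--Schwarz
inequality, $\E\|\Gamma\|_\op^2\le Cn^{15/8}$.

Choose $w^{-1/2}<c<w'^{-1/2}$ and a Lipschitz function $\chi_0$ with
values in $[0,1]$, equal to one on $[0,w^{-1/2}]$ and to zero on
$[c,\infty)$. With Euclidean distance, set
\[
\chi(x)=\chi_0(\|\xi_i\|)\,\{1-\operatorname{dist}(x,\mathcal K)\}_+,
\qquad f=\chi\sqrt\varphi .
\]
Then $|\nabla\chi|_2\le1+Cn^{-1/2}(1+\|\Gamma\|_\op)$ almost everywhere,
so $\E|\nabla\chi|_2^2\le Cn^{7/8}$. Furthermore
$\nabla f=\sqrt\varphi\,(\nabla\chi-\chi\xi_i/2)$, and
$|\xi_i|_2\le c\sqrt n$ wherever $\chi>0$. Apply \eqref{eq:FK}, average
over $Y$, and use the triangle inequality in $L^2$. This gives
\[
\frac{n/2-1}{\sqrt{nw'}}\,(\E\chi^2)^{1/2}
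\le\frac{c\sqrt n}2\,(\E\chi^2)^{1/2}+Cn^{7/16}.
\]
Since $c<w'^{-1/2}$, it follows that $\E\chi^2=O(n^{-1/8})$. Finally,
$\chi=1$ when $X_i\in\mathcal K$ and $\|\xi_i\|^2<1/w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:hard}]
We use the sections and geometric power allocation of sparse superposition
codes (Joseph and Barron, 2014), together with a soft covering bound of
the type introduced by Wyner (1975).

If $\kappa=\infty$, decrease $m$ until the limit equals $\log(V/U)$. This
is possible because $2m\log(q/m)/n$ starts at $o(1)$ and has increments
$o(1)$. It only makes the class smaller. We treat $\kappa=0$ at the end.
Assume now that $0<\kappa<\infty$ and, without loss of generality, that
$w>U$. Note that $m/\log q\to\infty$.

\smallskip\noindent\emph{Step 1: the prior.}
Choose a fixed $\tau\in(0,U)$ so small that
$\kappa'=\log\{(w-\tau)/(U-\tau)\}<\kappa$. Put $m'=m-1$,
$\gamma=\kappa'/m'$ and $M=\lfloor q/(4m')\rfloor$. Define
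\[
v_l=(U-\tau)e^{\gamma l}\quad(0\le l\le m'),\qquad
b_l^2=\frac{v_l-v_{l-1}}V\quad(1\le l\le m'),\qquad
b_0^2=\frac{V-w}V .
\]
Let $\mathcal I$ contain $\lfloor q/\{20(1+\kappa)\}\rfloor$ components.
Divide the other components into independent groups of two, with one group
of three if needed. A member of a group is the sum of a common
$\N(0,V-U/2)$ term and its own $\N(0,U/2)$ term. It has variance $V$, and
another member predicts it with error $U$. Call the first member of each
group its leader.

Form $m'$ sections of $M$ leaders each, and reserve one further leader
$X_{j_0(i)}$ for each $i\in\mathcal I$. There are enough leaders for large
$q$. Independently for each $i\in\mathcal I$ and $1\le l\le m'$, choose a
uniform leader $j_l(i)$ from section $l$ and a uniform sign $s_{il}$. Set
\[
X_i=b_0X_{j_0(i)}+\sum_{l=1}^{m'}s_{il}b_lX_{j_l(i)}+\sqrt U\,e_i,
\]
with independent $e_i\sim\N(0,I_n)$. This component has variance $V$ and a
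predictor with $m$ terms and error $U$.

\smallskip\noindent\emph{Step 2: the eigenvalue bound.}
Let $B$ be the matrix of the coefficients $s_{il}b_l$ with $l\ge1$, with
one row for each $i\in\mathcal I$. Its rows have Euclidean norm at most
one, and its entries are at most $\sqrt\gamma=o\{(\log q)^{-1/2}\}$ in
absolute value. The number of nonzero entries in a column is binomial with
mean at most $m'/\{4(1+\kappa)\}$ for large $n$. By Chernoff's bound, all
these numbers are at most $m'/(1+\kappa)$ with probability $1-o(1)$. The
columns then also have norm at most one.

Consider a matrix with independent centered Gaussian entries and both
dimensions at most $q$. Bandeira and van Handel (2016, Theorem 3.1) bound
its expected spectral norm by an absolute constant times
$\sigma_1+\sigma_2+\sigma_*\sqrt{\log q}$. Here $\sigma_1$, $\sigma_2$ and
$\sigma_*$ are the largest row norm, column norm and entry of the matrix
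of standard deviations. By Jensen's inequality, the bound extends to
random signs with another absolute constant. Hence $\|B\|_\op\le C_0$ with
probability at least $1/2$, for an absolute constant $C_0$.

The covariance matrix of the grouped components and the errors
$\sqrt Ue_i$ has eigenvalues at least $U/2$. The linear map that recovers
these variables from a row of $X$ has norm at most $2+\|B\|_\op$. So the
eigenvalues of $\Sigma$ are at least $U/\{2(2+\|B\|_\op)^2\}$. Take
$U_0=2(2+C_0)^2$, and let the prior be the construction above conditioned
on $\|B\|_\op\le C_0$. It is supported on $\mathcal S(m,U,V)$.

Given $\Sigma$, the $i$-th column of $X\Sigma^{-1}$ is $e_i/\sqrt U$ for
$i\in\mathcal I$. Thus $G_i-e_i/\sqrt U$ is independent of $X$, with
independent centered Gaussian entries of variance at most one. It suffices
to prove
\begin{equation}\label{eq:goal}
\ip{e_i}{u(X)}/\sqrt U\le w^{-1/2}+o_P(1).
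\end{equation}
Conditioning at most doubles probabilities, so we prove \eqref{eq:goal}
without conditioning.

\smallskip\noindent\emph{Step 3: an information bound.}
Fix $i\in\mathcal I$ and all the signs. Split
$\sqrt Ue_i=\sqrt{U-\tau}\,e'+\sqrt\tau\,e''$, where $e'$ and $e''$ are
independent standard Gaussian vectors. Put
\[
y_0=\sqrt{U-\tau}\,e',\qquad y_l=y_{l-1}+s_{il}b_lX_{j_l(i)},\qquad
y=y_{m'}.
\]
Then $y_l\sim\N(0,v_lI_n)$ and $v_{m'}=w-\tau$. Let $Y$ contain all
columns except $X_i$, and let $Y_l$ contain the leaders of section $l$.
Given all the $Y_l$, the rest of $Y$ is independent of $y$. Write
$\mathsf I$ for mutual information. The chain rule gives
\[
\mathsf I(y;Y)=\sum_{l=1}^{m'}\mathsf I(y;Y_l\mid Y_{l+1},\ldots,Y_{m'})
\le\sum_{l=1}^{m'}\mathsf I(y_l;Y_l).
\]
For the inequality, reveal $j_{l+1}(i),\ldots,j_{m'}(i)$ and subtract the
corresponding terms from $y$.

For a leader $j$ of section $l$, let $\Lambda_j$ be the density of
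$\N(s_{il}b_lX_j,v_{l-1}I_n)$ relative to $\N(0,v_lI_n)$, evaluated at
$y_l$. Then $\mathsf I(y_l;Y_l)=\E\log(M^{-1}\sum_j\Lambda_j)$. Given the
chosen index, its column and $y_l$, each other $\Lambda_j$ has mean one.
For the chosen index, $\log\Lambda_{j_l(i)}$ has mean $n\gamma/2$ and
variance $n(1-e^{-\gamma})\le n\gamma$. Since $\kappa'<\kappa$, we have
$n\gamma/2\le\log M$ for large $n$. By Jensen's inequality,
\[
\mathsf I(y_l;Y_l)\le\E\log(1+\Lambda_{j_l(i)}/M)\le\log2+\sqrt{n\gamma}.
\]
Summing over $l$ and using $m=o(n)$, we get
$\mathsf I(y;Y)=O(m+\sqrt{mn})=o(n)$.

\smallskip\noindent\emph{Step 4: change of measure.}
The vector $u(X)$ is a function of $Y$ and $x=y+\sqrt\tau e''$. Let $\Q$
make $y$, $Y$ and $e''$ independent, with their original marginals. Under
$\Q$, we have $x\sim\N(0,wI_n)$, and $e''/\sqrt\tau-x/w$ is
$\N\{0,(\tau^{-1}-w^{-1})I_n\}$ and independent of $(x,Y)$. For fixed
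$\eta>0$, the event
\[
\mathcal E=\{\ip{e''}u/\sqrt\tau>w^{-1/2}+\eta\}
\]
therefore has $\Q(\mathcal E)\le e^{-cn}$ for some $c>0$ and all large
$n$. The Kullback--Leibler divergence of the true distribution from $\Q$
is $\mathsf I(y;Y)$. The data processing inequality gives
\[
\P(\mathcal E)\le\frac{\mathsf I(y;Y)+\log2}{cn}\to0.
\]
Under the true distribution, $e''/\sqrt\tau-e_i/\sqrt U$ is
$\N\{0,(\tau^{-1}-U^{-1})I_n\}$ and independent of $X$. Its inner product
with $u$ is $o_P(1)$, which proves \eqref{eq:goal}.

If $\kappa=0$, use the same construction with no sections and
$b_0^2=(V-U)/V$. Then \eqref{eq:goal} follows from $\|e_i\|=1+o_P(1)$ and
$w<U$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bandeira, A. S. and van Handel, R. (2016), ``Sharp nonasymptotic bounds on
the norm of random matrices with independent entries,'' \emph{Annals of
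Probability}, 44, 2479--2506.

Barbier, J. (2021), ``Overlap matrix concentration in optimal Bayesian
inference,'' \emph{Information and Inference}, 10, 597--623.

Bickel, P. J. (1981), ``Minimax estimation of the mean of a normal
distribution when the parameter space is restricted,'' \emph{Annals of
Statistics}, 9, 1301--1309.

Cai, T. T., Liu, W. and Xia, Y. (2013), ``Two-sample covariance matrix
testing and support recovery in high-dimensional and sparse settings,''
\emph{Journal of the American Statistical Association}, 108, 265--277.

Cai, T. T., Liu, W. and Xia, Y. (2014), ``Two-sample test of high
dimensional means under dependence,'' \emph{Journal of the Royal
Statistical Society, Series B}, 76, 349--372.

Davidson, K. R. and Szarek, S. J. (2001), ``Local operator theory, random
matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach
Spaces}, Vol.~1, North-Holland, 317--366.

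Donoho, D. and Jin, J. (2004), ``Higher criticism for detecting sparse
heterogeneous mixtures,'' \emph{Annals of Statistics}, 32, 962--994.

El Alaoui, A. and Montanari, A. (2022), ``An information-theoretic view of
stochastic localization,'' \emph{IEEE Transactions on Information Theory},
68, 7423--7426.

Eldan, R. (2020), ``Taming correlations through entropy-efficient measure
decompositions with applications to mean-field approximation,''
\emph{Probability Theory and Related Fields}, 176, 737--755.

Gao, C., Ma, Z., Ren, Z. and Zhou, H. H. (2015), ``Minimax estimation in
sparse canonical correlation analysis,'' \emph{Annals of Statistics}, 43,
2168--2197.

Hall, P. and Jin, J. (2010), ``Innovated higher criticism for detecting
sparse signals in correlated noise,'' \emph{Annals of Statistics}, 38,
1686--1732.

Henrot, A. (2006), \emph{Extremum Problems for Eigenvalues of Elliptic
Operators}, Birkh\"auser.

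Hoeffding, W. (1963), ``Probability inequalities for sums of bounded
random variables,'' \emph{Journal of the American Statistical
Association}, 58, 13--30.

Ingster, Yu. I. (1997), ``Some problems of hypothesis testing leading to
infinitely divisible distributions,'' \emph{Mathematical Methods of
Statistics}, 6, 47--69.

Joseph, A. and Barron, A. R. (2014), ``Fast sparse superposition codes
have near exponential error probability for $R<C$,'' \emph{IEEE
Transactions on Information Theory}, 60, 919--942.

Kotekal, S. and Gao, C. (2021), ``Minimax rates for sparse signal
detection under correlation,'' arXiv:2110.12966.

Reeves, G., Xu, J. and Zadik, I. (2019), ``The all-or-nothing phenomenon
in sparse linear regression,'' in \emph{Proceedings of the 32nd Conference
on Learning Theory}.

Robinson, B. D. and Latimer, V. (2025), ``Spectrally robust covariance
shrinkage for Hotelling's $T^2$ in high dimensions,'' arXiv:2502.02006.

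Shah, R. D. and Peters, J. (2020), ``The hardness of conditional
independence testing and the generalised covariance measure,''
\emph{Annals of Statistics}, 48, 1514--1538.

Sion, M. (1958), ``On general minimax theorems,'' \emph{Pacific Journal of
Mathematics}, 8, 171--176.

Stam, A. J. (1959), ``Some inequalities satisfied by the quantities of
information of Fisher and Shannon,'' \emph{Information and Control}, 2,
101--112.

Tang, Y., Ma, Y. and Li, B. (2026), ``Semiparametric efficiency of
residual correlation testing under Gaussian additive noise models,''
arXiv:2606.01011.

Wang, Y., Yang, P. and Tsybakov, A. B. (2024), ``Minimax estimation of
functionals in sparse vector model with correlated observations,''
arXiv:2407.14778.

Wyner, A. D. (1975), ``The common information of two dependent random
variables,'' \emph{IEEE Transactions on Information Theory}, 21, 163--179.

Xie, J. and Kang, J. (2016), ``High dimensional tests for functional
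networks of brain anatomic regions,'' arXiv:1603.06138.

\endgroup
\end{document}
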